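# The Minimax Price of Safety in Linear Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe best-arm identification with linear feedback, in the model of Shang, Colin, Barlier and Cherkaoui (2023). Each of $K$ arms in $\mathbb R^d$ can be pulled at a chosen level, every pull must satisfy an unknown linear constraint, and only a low level $\bar\gamma$ is known to be safe. We determine the minimax sample complexity up to absolute constants, for every error probability $\delta$ below an explicit threshold that depends neither on $K$ nor on the accuracy. Stage-wise safety adds a term of order $\sigma^2d\,(h\log(1/\delta)+\min\{dh,\log K\})$, where $h=\lceil\log_2(1/\bar\gamma)\rceil$ and $\sigma$ is the ratio of the safety noise to the safety threshold. This term does not depend on the accuracy $\varepsilon$, whereas the earlier forced-exploration bound grows as $\bar\gamma^{-2}\varepsilon^{-2}$. Our algorithm raises the levels geometrically and uses reweighting to pay for $\log K$ only once over the whole ascent.

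## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly selects an arm and observes a noisy reward. *Best-arm identification* (BAI) asks the agent to name a nearly optimal arm after as few pulls as possible. In the linear version (Soare et al., 2014), the arms are vectors $x_1,\dots,x_K\in\mathbb R^d$, with mean rewards $x_k^\top\theta^\star$ for an unknown $\theta^\star$.

When an arm is a drug or a power setting, the experiments themselves must do no harm. Shang et al. (2023) model this by letting the agent pull $\gamma x_k$ at a level $\gamma\in[0,1]$, subject to $\gamma x_k^\top\mu^\star\ge\eta_0$. The threshold $\eta_0<0$ is known, and $\mu^\star$ must be learned from a second noisy signal. Initially the agent knows only that some level $\bar\gamma$ is safe for every arm.

Their algorithm explores uniformly at level $\bar\gamma$ for $T_{\rm FE}$ rounds and then runs LinGapE (Xu et al., 2018) on conservatively scaled arms. Their main theorem gives a length $T_{\rm FE}$ that suffices for a safe, $\varepsilon$-optimal output. To see its size, suppose that the arms have unit norm and that the constraint binds on the best action, whose level is $\gamma^\star$ and whose reward is $r^\star$. The condition derived in their appendix then asks for a length of order at least

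$$\Big(\frac{\gamma^\star}{\bar\gamma}\Big)^2\,\frac{\sigma^2(r^\star)^2}{\varepsilon^2}\;d^2\log\frac1{\delta_{\rm s}},\tag{1}$$

where $\delta_{\rm s}$ is the permitted probability of a violation. The requirement is larger for ill-conditioned arm sets, and the question of a lower bound is left open there.

A better sampling rule should raise the levels as evidence accumulates. The direct approach certifies a doubling for all arms simultaneously and repeats this $h$ times. It therefore pays for a union bound over the arms $h$ times. We show that one payment is enough. Our rule tolerates unsafe *tentative* levels on some arms, and it randomizes the design so that these arms are unlikely to be pulled.

**Contributions.** Let $R$ be the reward noise level and $B$ a known bound on $r^\star$. For a common error probability $\delta\le\min\{1/(32dh),e^{-1/\sigma^2}\}$, we prove that the minimax sample complexity is of order

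$$\frac{R^2+\sigma^2B^2}{\varepsilon^2}\,d\Big(\min\{d,\log K\}+\log\frac1\delta\Big)\;+\;\sigma^2d\Big(\min\{dh,\log K\}+h\log\frac1\delta\Big).\tag{2}$$

More precisely: (i) we give an algorithm attaining (2), with separate confidence levels for safety and accuracy and no dependence on the conditioning of the arms; (ii) we prove a matching lower bound for every term; (iii) we show that the first summand alone is the minimax complexity when only the recommendation must be safe. The second summand is thus the price of stage-wise safety.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the results, which Section 5 illustrates. All proofs are in the appendix.

## 2 Related Work

**Best-arm identification.** Gap-dependent guarantees for linear BAI are due, among others, to Soare et al. (2014), Xu et al. (2018) and Fiez et al. (2019). The upper bound on the reward part of (2) is known; Maiti et al. (2026) give a sharper version in terms of Gaussian width. Also known are the lower bounds $d\log(1/\delta)/\varepsilon^2$ (Mannor and Tsitsiklis, 2004) and, for exponentially many arms, $d^2/\varepsilon^2$ (Wagenmaker et al., 2022). None of these works has a safety constraint.

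**Multi-armed bandits with constraints.** Camilleri et al. (2022) and Das et al. (2026) identify good decisions under unknown linear constraints, but their exploratory pulls may be unsafe. Stage-wise constraints have mostly been studied for regret (Amani et al., 2019; Hutchinson et al., 2024; Dragazis and Pacchiano, 2026). In particular, Safe-PE of Hutchinson et al. rescales finitely many directions in phases, using confidence intervals valid for all of them.

The closest work besides Shang et al. is that of Wang et al. (2022), who identify the best of several orthogonal arms while increasing certified doses. Their gap-dependent bound has a start-up term growing as $2^{\Theta(\sqrt{\log(1/\bar\gamma)})}$. Their lower bound is for a learner allowed to pull any safe dose from the outset, so it does not measure the cost of reaching those doses. We treat arbitrary arm sets and bound that cost from both sides.

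**Safe learning (exploration).** Growing a certified region is a standard idea (Sui et al., 2015). Our algorithm also borrows three tools from outside this literature: volumetric spanners (Hazan et al., 2014; Bhaskara et al., 2023), iterative reweighting (Clarkson, 1995), and noisy search with backtracking (Feige et al., 1994). The new step couples reweighting with backtracking so that the weight of unsafe arms stays small.

Among our lower bounds, one is a multiscale version of Shamir's (2013) argument for noisy quadratic optimization. Another replaces a prior by a random codebook, in the spirit of Han and Verdú (1993).

## 3 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.1 Best-arm identification

The agent knows a set $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$, which need not span the space. At round $t$ it chooses an arm $k_t$ and a level $\gamma_t\in[0,1]$. It pulls $z_t=\gamma_tx_{k_t}$ and observes $r_t=z_t^\top\theta^\star+\epsilon_t$. At a stopping time $\tau$ it recommends an arm and a level; we denote this action by $z_{\tau+1}$.

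The $\sigma$-algebra $\mathcal F_t$ is generated by the agent's internal randomness and the observations of the first $t$ rounds. Given $\mathcal F_{t-1}$, the noise $\epsilon_t$ is centered and $R$-sub-Gaussian.

### 3.2 Estimation of the regression parameter

Given vectors $v_1,\dots,v_K\in\mathbb R^d$, a *list* is a sequence $S=(k_1,\dots,k_{2d})$ of indices, with repetitions allowed. It *covers* $k$ if $v_k=\sum_i\lambda_{ki}v_{k_i}$ for some $\lambda_k\in\mathbb R^{2d}$ with $\|\lambda_k\|\le1$. The next two lemmas are standard, and we prove them for completeness.

**Lemma 1.** *Every nonempty finite family in $\mathbb R^d$ has a list covering all its members.*

A *batch of size $m$* on $S$ pulls each $v_{k_i}$ exactly $m$ times. From the resulting averages $\bar r_i$, we estimate $v_k^\top\theta^\star$ by $\hat r_k=\sum_i\lambda_{ki}\bar r_i$.

**Lemma 2.** *Let $J$ be a set of covered indices, fixed before the batch. Conditionally on the past, for every $u>0$,*

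$$\mathbb P\Big(\max_{k\in J}|\hat r_k-v_k^\top\theta^\star|>u\Big)\le\min\{2|J|,25^d\}\exp\Big(-\frac{mu^2}{8R^2}\Big).$$

### 3.3 Adding safety constraints

**Safety constraint.** Put $\phi=\mu^\star/\eta_0$. Since $\eta_0<0$, an action $z$ is safe exactly when $z^\top\phi\le1$. After division by $\eta_0$, the safety signal is $y_t=z_t^\top\phi+\xi_t$, where $\xi_t$ is conditionally centered and $\sigma$-sub-Gaussian. Lemma 2 applies to the corresponding estimates $\hat y_k$, with $\sigma$ in place of $R$.

With $q_k=x_k^\top\phi$, the largest safe level of arm $k$ and the best safe reward are

$$\gamma_k^\star=\frac1{\max\{1,q_k\}},\qquad r^\star=\max_k\ \gamma_k^\star\max\{x_k^\top\theta^\star,0\}.$$

An instance is *admissible* if $\min_k\gamma_k^\star\ge\bar\gamma$ and $r^\star\le B$. The agent knows $\bar\gamma,B,R$ and $\sigma$. Under the boundedness assumption of Shang et al., one can take for $B$ the product of their bounds on $\|x_k\|$ and $\|\theta^\star\|$.

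**Learning objective.** A strategy is *correct* if, on every admissible instance, it stops almost surely and

$$\mathbb P(z_1,\dots,z_{\tau+1}\text{ are all safe})\ge1-\delta_{\rm s},\qquad\mathbb P(z_{\tau+1}^\top\theta^\star\ge r^\star-\varepsilon)\ge1-\delta_{\rm r}.$$

The minimax sample complexity is

$$T^\star=\sup_{\mathcal X\subset\mathbb R^d,\ |\mathcal X|\le K}\ \ \inf_{\text{correct strategies}}\ \ \sup_{\text{admissible instances}}\mathbb E[\tau].$$

Throughout we assume $K\ge d\ge2$, $\bar\gamma\le1/2$, $\varepsilon\le B/16$ and $\delta_{\rm r},\delta_{\rm s}\le1/32$. We write

$$h=\lceil\log_2(1/\bar\gamma)\rceil,\qquad\ell_{\rm r}=\log(1/\delta_{\rm r}),\qquad\ell_{\rm s}=\log(1/\delta_{\rm s}).$$

## 4 Safe Best-Arm Identification

The algorithm has two phases. The first finds every $\gamma_k^\star$ within a factor $8$ and does not involve $\varepsilon$. The second works at the levels found by the first.

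### 4.1 Forced-exploration phase

Each arm carries a tentative level $a_k$ and a weight $w_k$. A list covering all the vectors $a_kx_k$ favors long vectors, and may therefore select precisely the arms whose levels are too high. We use a random list instead, which includes no arm much more often than its weight warrants.

**Lemma 3.** *Let $v_1,\dots,v_K\in\mathbb R^d$ have positive weights $w_k$ with sum $W$, and let $M>1$. There are a set $U\subseteq[K]$ with $\sum_{k\in U}w_k\le W/M$ and a random list $S$ such that $S$ always covers every $k\notin U$, and*

$$\mathbb P(k\in S)\le2dM\,w_k/W\qquad\text{for all }k.$$

We call the arms of $U$ *skipped*. A skipped arm has its weight increased, so that it cannot be skipped often. Its level is halved at the same time, which offsets the greater chance of pulling it later.

> **Algorithm 1: Reweighted ascent.** Input: $\delta,\delta'\in(0,1)$.
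>
> Set $N=6h+1$ and
> $$L=17+\log\frac{4dN}{\delta}+\frac{24}N\log\frac1{\delta'}+24\min\Big\{d,\frac{\log K}N\Big\}.$$
> Set $M=e^L$, and $a_k=2^{-h}$, $w_k=1$ for all $k$. In each of $N$ epochs:
>
> 1. Record the levels $a_k$ and put $v_k=a_kx_k$.
> 2. If $\log K\le dN$, obtain $U$ and draw $S$ as in Lemma 3. Otherwise set $U=\emptyset$ and take $S$ from Lemma 1.
> 3. Run a batch of size $\lceil1100\sigma^2L\rceil$ on $S$.
> 4. For $k\notin U$, set $a_k\leftarrow\min\{1,2a_k\}$ if $\hat y_k\le3/8$, and $a_k\leftarrow a_k/2$ otherwise.
> 5. For $k\in U$, set $a_k\leftarrow a_k/2$ and $w_k\leftarrow Mw_k$.
>
> Return, for each arm, the median of its $N$ recorded levels.

The parameter $L$ contains $(\log K)/N$ where a union bound would require $\log K$. Many estimates can thus be wrong in a given epoch, which is why the algorithm returns medians.

### 4.2 Safe best-arm identification

Put $u=\varepsilon/(64B)$, $u'=\varepsilon/32$, $\kappa=\log\min\{2K,25^d\}$ and $\delta'=\min\{\delta_{\rm r},\delta_{\rm s}\}/4$. An estimate $\hat y$ of $a_kq_k$ yields the conservative level

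$$g_k(\hat y)=\frac1{\max\{1,(\hat y+u)/a_k\}}.$$

> **Algorithm 2: Safe identification.**
>
> 1. Run Algorithm 1 with inputs $(\delta_{\rm s}/2,\delta')$, and call its output $(a_k)$.
> 2. On a list covering all the vectors $a_kx_k$, run a batch of size
> $$\big\lceil8\max\{\sigma^2/u^2,R^2/u'^2\}\,(\kappa+\log(4/\delta_{\rm r}))\big\rceil.$$
> Set $\underline\gamma_k=g_k(\hat y_k)$.
> 3. Choose $\hat k$ maximizing the score $\underline\gamma_k\hat r_k/a_k$. If no score is positive, recommend level $0$ and stop.
> 4. Pull $a_{\hat k}x_{\hat k}$ another $\lceil2\sigma^2u^{-2}\log(2/\delta')\rceil$ times, and let $\bar y$ be the average of these safety signals.
> 5. Recommend arm $\hat k$ at level $\min\{\underline\gamma_{\hat k},g_{\hat k}(\bar y)\}$.

### 4.3 Analysis

We begin with the first phase.

**Proposition 4.** *Algorithm 1 makes at most*

$$C\Big[dh+\sigma^2d\Big(\min\{dh,\log K\}+h\log\frac{dh}\delta+\log\frac1{\delta'}\Big)\Big]$$

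*pulls. With probability at least $1-\delta$, all of them are safe. With probability at least $1-\delta'$, the output satisfies $\gamma_k^\star/8<a_k\le\gamma_k^\star$ for every $k$.*

The main results involve the two quantities

$$H_{\rm id}=\frac{R^2+\sigma^2B^2}{\varepsilon^2}\,d\big(\min\{d,\log K\}+\ell_{\rm r}\big)+\frac{\sigma^2B^2}{\varepsilon^2}\,\ell_{\rm s},$$

$$H_{\rm safe}=\sigma^2d\big(\min\{dh,\log K\}+h\,\ell_{\rm s}\big).$$

**Theorem 5 (Upper bound).** *For every arm set, Algorithm 2 is correct and always satisfies*

$$\tau\le C\big[H_{\rm id}+H_{\rm safe}+dh\,(1+\sigma^2\log(dh))\big].$$

The safety guarantee of Shang et al. requires $\delta_{\rm s}>\delta_{\rm r}$. Theorem 5 imposes no relation between the two.

**Theorem 6 (Lower bound).** *If $\delta_{\rm r}\le1/d$ and $\ell_{\rm s}\le(B/\varepsilon)^2\ell_{\rm r}$, then $T^\star\ge c\,(H_{\rm id}+H_{\rm safe})$. This holds already for independent Gaussian noises.*

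Let $T^\star_{\rm free}$ be defined like $T^\star$, except that only the recommendation is required to be safe.

**Corollary 7 (Price of safety).** *Suppose that $\delta_{\rm r}\le1/d$ and $\max\{\sigma^{-2},\log(dh)\}\le\ell_{\rm s}\le(B/\varepsilon)^2\ell_{\rm r}$. Then*

$$T^\star\asymp H_{\rm id}+H_{\rm safe},\qquad T^\star_{\rm free}\asymp H_{\rm id}.$$

Taking $\delta_{\rm r}=\delta_{\rm s}$ gives (2). The new exploration phase can also replace that of Shang et al. while keeping a gap-based second phase.

**Corollary 8 (Forced exploration).** *There is an exploration phase of length*

$$T_{\rm FE}\le C\Big[\frac{\sigma^2B^2}{\varepsilon^2}\,d\big(\min\{d,\log K\}+\ell_{\rm r}+\ell_{\rm s}\big)+H_{\rm safe}+dh\,(1+\sigma^2\log(dh))\Big]$$

*that outputs levels $\underline\gamma_k$ with the following property. Take any unconstrained algorithm, such as LinGapE, that stops almost surely and returns an $\varepsilon/2$-optimal arm with probability at least $1-\delta_{\rm r}/2$. Running it afterwards on $\{0\}\cup\{\underline\gamma_kx_k:k\in[K]\}$ gives a correct strategy.*

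The length (1) is tuned to $r^\star$, so the comparable choice here is $B=r^\star$. In the coefficient of $\varepsilon^{-2}$, the factor $(\gamma^\star/\bar\gamma)^2$ disappears, and $d^2\log(1/\delta)$ becomes at most of order $d^2+d\log(1/\delta)$.

## 5 Illustrations

The following examples evaluate the bounds; we report no experiments.

**Impact of the number of arms.** Assume the conditions of Corollary 7 and $\ell_{\rm s}\le d$. The price has three regimes.

| Number of arms | Order of $H_{\rm safe}$ |
|---|---|
| $\log K\le h\ell_{\rm s}$ | $\sigma^2dh\,\ell_{\rm s}$ |
| $h\ell_{\rm s}\le\log K\le dh$ | $\sigma^2d\log K$ |
| $\log K\ge dh$ | $\sigma^2d^2h$ |

In the middle regime, the order of the price does not depend on the initial safe level. Moreover, $H_{\rm id}$ stops growing at $\log K=d$, while $H_{\rm safe}$ keeps growing until $\log K=dh$.

**Impact of reweighting.** Certifying all arms in every epoch through Lemma 2 uses of order $\sigma^2dh\,(\min\{d,\log K\}+\log(h/\delta))$ pulls. Take $\sigma=1$, $K=2^d$, $h=\lceil d/\log d\rceil$ and $\delta=\delta'=d^{-2}$. That approach then uses of order $d^3/\log d$ pulls, and Algorithm 1 uses $O(d^2)$.

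## 6 Conclusion

In the minimax sense, stage-wise safety adds an accuracy-independent term to the sample complexity of linear BAI. In this term the logarithms of $K$ and $1/\bar\gamma$ add rather than multiply. Our bounds match under the conditions of Corollary 7, with constants we have not optimized. We have not determined the optimal rate for nearly noiseless safety signals ($\sigma^2\ell_{\rm s}\ll1$), the exact logarithmic factors at constant confidence, or the optimal complexity of individual instances.

## References

- S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.
- R. Camilleri, A. Wagenmaker, J. Morgenstern, L. Jain, K. Jamieson. Active learning with safety constraints. *NeurIPS*, 2022.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
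- U. Das, A. Azize, D. Basu. Safely optimal: pure exploration in bandits with unknown linear constraints. arXiv:2612.41198, 2026.
- S. Dragazis, A. Pacchiano. Safety by design: realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755, 2026.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- E. Hazan, Z. Karnin, R. Meka. Volumetric spanners: an efficient exploration basis for learning. *COLT*, 2014.
- S. Hutchinson, B. Turan, M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
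- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- X. Shang, I. Colin, M. Barlier, H. Cherkaoui. Price of safety in linear best arm identification. arXiv:2309.08709, 2023.
- M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
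- Z. Wang, A. Wagenmaker, K. Jamieson. Best arm identification with safety constraints. *AISTATS*, 2022.
- L. Xu, J. Honda, M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. *AISTATS*, 2018.

## A Covering Lists

**Proof of Lemma 1.** We use the determinant exchange argument of Bhaskara et al. (2023). Work in the span of the family, the case of a zero span being trivial. Choose a list maximizing $\det A$, where $A=\sum_iv_{k_i}v_{k_i}^\top$. Then $A$ is invertible.

Suppose that $v_k^\top A^{-1}v_k>1$ for some $k$. Adding $v_k$ multiplies the determinant by more than $2$. The $2d+1$ leverage scores of the enlarged list sum to at most $d$. Deleting the vector with the least leverage therefore multiplies the determinant by at least $1-d/(2d+1)>1/2$, contradicting maximality.

Hence $\lambda_{ki}=v_{k_i}^\top A^{-1}v_k$ satisfies $\sum_i\lambda_{ki}v_{k_i}=v_k$ and $\|\lambda_k\|^2=v_k^\top A^{-1}v_k\le1$. ∎

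**Proof of Lemma 2.** Let $\zeta\in\mathbb R^{2d}$ collect the averaged noises. The error at $k$ is $\lambda_k^\top\zeta$. For fixed $\lambda$ with $\|\lambda\|\le1$, the variable $\lambda^\top\zeta$ is $R/\sqrt m$-sub-Gaussian. A union bound gives the estimate $2|J|e^{-mu^2/(2R^2)}$.

Alternatively, all errors are at most $\|\zeta\|\le2\max_\lambda\lambda^\top\zeta$, where $\lambda$ ranges over a $1/2$-net of the unit sphere with at most $5^{2d}$ points. This gives the estimate $25^de^{-mu^2/(8R^2)}$. ∎

**Proof of Lemma 3.** Give arm $k$ the capacity $b_k=2dMw_k/W$. We build a measure on lists, starting from zero. Call $k$ *saturated* when the lists containing it have total mass $b_k$. While the total mass is below $1$, apply Lemma 1 to the unsaturated arms. Add mass to the resulting list until one of its members saturates or the total mass reaches $1$.

A list contains at most $2d$ arms, so the capacities of the saturated arms always sum to at most $2d$. Their total weight is therefore at most $W/M<W$. In particular, an unsaturated arm always exists, and the construction ends within $K$ steps.

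Let $U$ be the final saturated set. No capacity is exceeded. Every $k\notin U$ was unsaturated throughout, so every list used covers it. ∎

## B Proofs

### B.1 Proof of Proposition 4

The number of pulls is $2dN\lceil1100\sigma^2L\rceil$, which gives the first claim.

Put $p=e^{-2L}$. Call the estimate of an arm $k\notin U$ *wrong* if $|\hat y_k-a_kq_k|>1/8$. In Lemma 2 with accuracy $1/8$, the exponential factor is at most $e^{-1100L/512}\le e^{-2.14L}$. Conditionally on the past and on $S$, we get:

- If $\log K\le dN$, each given estimate is wrong with probability at most $2e^{-2.14L}\le p$.
- If $\log K>dN$, then $L\ge24d$, and the probability that *some* estimate is wrong is at most $25^de^{-2.14L}\le p$.

An epoch is *good for $k$* if $k$ is not skipped and its estimate is not wrong. Otherwise it is *bad for $k$*.

**Step 1: motion of the levels.** Levels lie in $\{1,1/2,1/4,\dots\}$ and move by at most one step per epoch. Let $I_k=(\gamma_k^\star/8,\gamma_k^\star]$. In a good epoch there are three cases.

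- If $a_k\le\gamma_k^\star/4$, then $a_kq_k\le1/4$, so the level doubles.
- If $a_k>\gamma_k^\star$, then $a_kq_k>1$, so the level halves.
- If $\gamma_k^\star/4<a_k\le\gamma_k^\star$, halving leaves the level in $I_k$. The other update occurs only if $a_kq_k\le1/2$, and then $\min\{1,2a_k\}$ is safe and lies in $I_k$.

Thus a good epoch keeps a level of $I_k$ inside $I_k$, and moves any other level one step toward $I_k$. In particular, it keeps a safe level safe.

**Step 2: safety.** If $\log K>dN$, all epochs are good for all arms with probability at least $1-Np\ge1-\delta$. The initial levels are safe, so Step 1 gives the claim.

Now let $\log K\le dN$. Let $o_k\ge0$ be the number of halvings needed to make $a_k$ safe. With $G=4M$ and $W=\sum_kw_k$, define

$$Y_k=w_k\,G^{o_k}\,\mathbf 1\{o_k\ge1\},\qquad\Phi=\frac1W\sum_kY_k.$$

Let $Y_k'$ be the value of $Y_k$ after an epoch.

- If $k$ is skipped, its weight is multiplied by $M$ and its level is halved. So $Y_k'\le(M/G)Y_k=Y_k/4$.
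- If the epoch is good for $k$, Step 1 gives $Y_k'\le Y_k/G\le Y_k/4$.
- If the estimate is wrong, $Y_k'\le w_kG^{o_k+1}\le G(Y_k+w_k)$.

Let $\Phi_n$ be the value of $\Phi$ at the start of epoch $n$. The total weight never decreases, and $pG=4e^{-L}\le1/4$. Therefore

$$\mathbb E\Phi_{n+1}\le(1/4+pG)\,\mathbb E\Phi_n+pG\le\tfrac12\mathbb E\Phi_n+pG.$$

Since $\Phi_1=0$, we have $\mathbb E\Phi_n\le2pG$ for all $n$. By Lemma 3, the probability that epoch $n$ contains an unsafe pull is at most

$$\mathbb E\sum_{k:\,o_k\ge1}\frac{2dMw_k}W\le\frac{2dM}G\,\mathbb E\Phi_n\le4dMp=4de^{-L}\le\frac\delta N.$$

Summing over the epochs proves the safety claim.

**Step 3: every arm has few bad epochs.** Skips occur only when $\log K\le dN$. Each epoch increases $W$ by at most $(M-1)W/M$, so the final total weight is at most $K2^N$. An arm skipped $s$ times has weight $e^{Ls}$. Since $L\ge17>24\log2$ and $NL\ge24\log K$,

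$$s\le\frac{\log K+N\log2}L\le\frac N{12}.$$

For a fixed arm, successive conditioning and a union bound over sets of epochs show that at least $N/12$ of its estimates are wrong with probability at most

$$2^Np^{N/12}\le e^{-NL/8}.$$

If $\log K\le dN$, this is at most $\delta'/K$, and we take a union bound over the arms. If $\log K>dN$, the same calculation applies to the number of epochs with any wrong estimate, and $e^{-NL/8}\le\delta'$. In both cases, with probability at least $1-\delta'$, every arm has fewer than $N/6$ bad epochs.

**Step 4: the median.** Consider an arm with $b<N/6$ bad epochs. Its distance from $I_k$, counted in steps, starts at no more than $h$ and increases at most $b$ times. It can therefore decrease at most $h+b$ times. Every epoch starting outside $I_k$ is bad or decreases this distance. Hence at most $h+2b<N/2$ recorded levels lie outside the interval $I_k$, and the median lies in $I_k$. ∎

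### B.2 Proofs of Theorem 5 and Corollary 8

Put $\alpha=16u=\varepsilon/(4B)$. If $a_k\ge\gamma_k^\star/8$ and $|\hat y-a_kq_k|\le u$, then

$$q_k\le(\hat y+u)/a_k\le q_k+\alpha/\gamma_k^\star.$$

Taking the maximum with $1$ and inverting gives

$$\frac{\gamma_k^\star}{1+\alpha}\le g_k(\hat y)\le\gamma_k^\star.\tag{3}$$

**Proof of Theorem 5.** By Proposition 4, Lemma 2 and the sub-Gaussian tail bound, the following events fail with at most the stated probabilities.

| Event | Failure probability |
|---|---|
| $E_0$: all pulls in step 1 are safe | $\delta_{\rm s}/2$ |
| $E_1$: $a_k\in I_k$ for all $k$ | $\delta'$ |
| $E_2$: in step 2, all safety errors are at most $u$ and all reward errors at most $u'$ | $\delta_{\rm r}/2$ |
| $E_3$: if step 4 is run, its error is at most $u$ | $\delta'$ |

On $E_0\cap E_1\cap E_3$, all pulls are safe, and so is the recommendation, by (3). This event fails with probability at most $\delta_{\rm s}$.

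Now work on $E_1\cap E_2\cap E_3$, which fails with probability at most $\delta_{\rm r}$. Since $\underline\gamma_k/a_k\le8$, each score is within $8u'=\varepsilon/4$ of $\underline\gamma_kx_k^\top\theta^\star$. Regard the zero action as one more candidate, with exact score $0$. By (3), some candidate has reward at least $r^\star/(1+\alpha)\ge r^\star-\varepsilon/4$. The candidate selected in step 3 therefore has reward at least $r^\star-3\varepsilon/4$.

By (3) again, step 5 divides its level by a factor in $[1,1+\alpha]$. This loses at most $\alpha r^\star\le\varepsilon/4$ if its reward is nonnegative, and nothing otherwise. So the recommendation is $\varepsilon$-optimal.

Steps 2 and 4 use $O(H_{\rm id}+d)$ pulls. Step 1 is bounded by Proposition 4, in which $\sigma^2d\log(1/\delta')\le C(H_{\rm id}+H_{\rm safe})$ because $\varepsilon\le B$. ∎

**Proof of Corollary 8.** Run steps 1 and 2 of Algorithm 2, with the batch size in step 2 replaced by $\lceil8\sigma^2u^{-2}(\kappa+\log(1/\delta'))\rceil$. The length is as claimed. With probability at least $1-2\delta'$, the event $E_1$ holds and every $\underline\gamma_k$ satisfies (3). All the scaled arms are then safe, and the new arm set contains an action with reward at least $r^\star-\varepsilon/4$. Safety fails with probability at most $\delta_{\rm s}/2+2\delta'\le\delta_{\rm s}$, and accuracy with probability at most $2\delta'+\delta_{\rm r}/2\le\delta_{\rm r}$. ∎

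### B.3 Proof of Theorem 6

The noises are now independent Gaussians with variances $R^2$ and $\sigma^2$. Put $\beta=\varepsilon/B\le1/16$. It suffices to bound $T^\star$ below by a constant times each term of $H_{\rm id}+H_{\rm safe}$ separately. For each arm set below, fix a correct strategy. We may assume that $\mathbb E\tau<\infty$ on all admissible instances.

We use the standard change of measure (see Kaufmann et al., 2016). For instances $(\theta,\phi)$ and $(\theta',\phi')$ and a stopping time $\rho\le\tau$, the expected log-likelihood ratio at $\rho$ is

$$D_\rho=\mathbb E\sum_{t\le\rho}\Big[\frac{(z_t^\top(\theta-\theta'))^2}{2R^2}+\frac{(z_t^\top(\phi-\phi'))^2}{2\sigma^2}\Big].$$

For $E\in\mathcal F_\rho$, data processing gives $D_\rho\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$,

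$$\mathbb P(E)\ge\tfrac14\ \text{ and }\ \mathbb P'(E)\le\delta\le\tfrac1{32}\quad\Longrightarrow\quad D_\rho\ge\tfrac1{20}\log(1/\delta).\tag{4}$$

#### Part 1: the confidence terms

Let $\mathcal X=\{e_1,\dots,e_d\}$, and let $N_i$ count the pulls of arm $i$.

**Rewards.** Take $\phi=0$ and $\theta=0$. For at least $d-1$ indices $i$, the recommended arm differs from $i$ with probability at least $1/2$. Under $\theta'=2\varepsilon e_i$, that event has probability at most $\delta_{\rm r}$. By (4), $2\varepsilon^2\mathbb EN_i/R^2\ge\ell_{\rm r}/20$. Summing gives $T^\star\ge cR^2d\ell_{\rm r}/\varepsilon^2$.

**The final level.** Take $\theta=B\mathbf 1$ and $\phi^0=(1+2\beta)\mathbf 1$, with law $\mathbb P_0$. Let $\phi^{i,q}$ be $\phi^0$ with coordinate $i$ replaced by $q$. These instances are admissible for $q\le1/\bar\gamma$.

Let $F$ be the event that the recommended level is at most $1/(1+2\beta)$. Safety gives $\mathbb P_0(F)\ge1-\delta_{\rm s}$. Under $\phi^{i,1}$ we have $r^\star=B$ and $B/(1+2\beta)<B-\varepsilon$, so $\mathbb P_{i,1}(F)\le\delta_{\rm r}$. Applying (4) to $F$, and in the reverse direction to $F^c$, yields

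$$\frac{2\beta^2}{\sigma^2}\mathbb E_0N_i\ge\frac{\ell_{\rm r}}{20},\qquad\frac{2\beta^2}{\sigma^2}\mathbb E_{i,1}N_i\ge\frac{\ell_{\rm s}}{20}.$$

Hence $T^\star\ge c\sigma^2\beta^{-2}(d\ell_{\rm r}+\ell_{\rm s})$.

**The ascent.** Keep these instances. Fix an arm $i$ and $\Gamma=2^{-j}\in[\bar\gamma,1/2]$; there are at least $h/2$ such values of $\Gamma$. Let $E$ be the event that one of $z_1,\dots,z_{\tau+1}$ uses arm $i$ above level $\Gamma$. Let $\rho$ be the number of pulls preceding the first such action, with $\rho=\tau$ on $E^c$. Put

$$V_\Gamma=\sum_{t\le\rho}\gamma_t^2\,\mathbf 1\{k_t=i\}.$$

If $\mathbb P_0(E)\ge1/2$, compare with $\phi^{i,1/\Gamma}$, under which $E$ is a safety violation. Since $|1/\Gamma-1-2\beta|\le1/\Gamma$, (4) gives $\mathbb E_0V_\Gamma/(2\sigma^2\Gamma^2)\ge\ell_{\rm s}/20$.

Otherwise the event $E^c\cap F\in\mathcal F_\rho$ has $\mathbb P_0$-probability at least $1/4$. Comparison with $\phi^{i,1}$ gives $2\beta^2\mathbb E_0V_\Gamma/\sigma^2\ge\ell_{\rm r}/20\ge\beta^2\ell_{\rm s}/20$.

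As $\Gamma\le1/2$, both cases give $\mathbb E_0V_\Gamma/\Gamma^2\ge\sigma^2\ell_{\rm s}/10$. A pull at level $\gamma$ contributes to $V_\Gamma$ only if $\Gamma\ge\gamma$, so $\sum_\Gamma V_\Gamma/\Gamma^2\le\frac43N_i$. Summing over $\Gamma$ and $i$ gives $T^\star\ge c\sigma^2dh\ell_{\rm s}$.

#### Part 2: the term in $\min\{d,\log K\}$

We show that

$$T^\star\ge c\,\frac{R^2+\sigma^2B^2}{\varepsilon^2}\,d\min\{d,\log K\}.\tag{5}$$

Let $C_0$ be a large absolute constant. If $\min\{d,\log K\}\le C_0\log d$, then (5) follows from Part 1, since $\ell_{\rm r}\ge\log d$. Assume the opposite. In particular, $d$ is large.

**A codebook.** Put $n=d-1$, $\nu=\mathcal N(0,I_n/n)$ and $Q=\lfloor\min\{K,e^{c_1n}\}\rfloor$, with $c_1>0$ a small absolute constant. Then $\log Q\asymp\min\{d,\log K\}$, and $Q\ge d^8$ if $C_0$ is large enough. We claim that there are $u_1,\dots,u_Q\in\mathbb R^n$, with empirical measure $\nu_Q$, such that

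$$\max_{k,l}|u_k^\top u_l-\mathbf 1\{k=l\}|\le\tfrac14,\qquad\sup_A|\nu_Q(A)-\nu(A)|\le\frac{Cd}{\sqrt Q}.\tag{6}$$

Here $A$ ranges over the sets $\{P>0\}$, with $P$ a polynomial of degree at most $2$.

Draw the $u_k$ independently from $\nu$. By Bernstein's inequality, the first property fails with probability at most $2Q^2e^{-cn}<1/2$. The sets $A$ form a class of VC dimension at most $\binom{n+2}2\le d^2$. For a class of VC dimension $V$, the expected uniform deviation of an empirical measure on $Q$ points is at most $C\sqrt{V/Q}$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality now proves the claim.

**Two families of instances.** Take the arms $x_k=(1,u_k)$. For $u\in\{u_1,\dots,u_Q\}$, consider

- (a) $\theta=(0,4\varepsilon u)$ and $\phi=0$;
- (b) $\theta=(B,0)$ and $\phi=(1+10\beta,-8\beta u)$.

In (a), the arm corresponding to $u$ has reward in $[3\varepsilon,5\varepsilon]$, and every other arm has reward at most $\varepsilon$. In (b), that arm has $q_k\in[1,1+4\beta]$, and the others have $q_k\in[1+8\beta,1+12\beta]$. Its best safe reward then exceeds theirs by at least $4\varepsilon/((1+4\beta)(1+8\beta))>2\varepsilon$. Both families are admissible, and in both a safe $\varepsilon$-optimal recommendation identifies $u$.

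In each family, one signal does not depend on $u$ and can be treated as internal randomness. After a known shift and scaling, the other signal is $b_t^\top u+\mathcal N(0,1)$, where $b_t$ is chosen adaptively and $\|b_t\|^2\le s$. We can take $s=20\varepsilon^2/R^2$ in (a) and $s=80\beta^2/\sigma^2$ in (b).

Fix one family and stop the strategy at $T=\lfloor8\max_k\mathbb E_{u_k}\tau\rfloor$, padding with $b_t=0$ if it ends earlier. This gives a scheme with $T$ measurements whose guess $\hat k$ is wrong with probability at most $1/8+\delta_{\rm r}+\delta_{\rm s}\le1/4$.

**Comparison with the Gaussian prior.** The scheme can be run for any $u\in\mathbb R^n$. Let $\mathbb P_u$ be the law of its transcript $Z$, and set

$$\bar{\mathbb P}=\int\mathbb P_u\,d\nu(u),\qquad f(u,Z)=\frac{d\mathbb P_u}{d\bar{\mathbb P}}(Z).$$

For fixed $Z$, $\log f$ is a polynomial of degree at most $2$ in $u$. Under the prior $\nu$, the posterior is Gaussian with precision matrix $nI_n+\sum_tb_tb_t^\top$. The mutual information between $u$ and $Z$ is therefore

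$$\mathcal I=\mathbb E\log f=\tfrac12\,\mathbb E\log\det\Big(I_n+\frac1n\sum_tb_tb_t^\top\Big)\le\frac{Ts}{2n}.$$

The negative part of $\log f$ has expectation at most $1$, because $x\log(1/x)\le1$. With $\Lambda=Q^{1/4}$, Markov's inequality gives $\mathbb P(f>\Lambda)\le(\mathcal I+1)/\log\Lambda$ under this joint law.

Write $\min\{f,\Lambda\}=\int_0^\Lambda\mathbf 1\{f>x\}\,dx$ and apply (6) for each $Z$ and $x$. The average error probability on the codebook satisfies

$$\begin{aligned}\frac14\ \ge\ \bar{\mathbb E}\,\frac1Q\sum_{k\ne\hat k}f(u_k,Z)&\ge\bar{\mathbb E}\int\min\{f,\Lambda\}\,d\nu_Q-\frac\Lambda Q\\&\ge\bar{\mathbb E}\int f\,\mathbf 1\{f\le\Lambda\}\,d\nu-\frac{Cd\Lambda}{\sqrt Q}-\frac\Lambda Q\\&\ge1-\frac{4(\mathcal I+1)}{\log Q}-\frac14.\end{aligned}$$

The last line uses $Q\ge d^8$ and the fact that $d$ is large. Thus $\mathcal I\ge\frac18\log Q-1\ge\frac1{16}\log Q$, and $T\ge n\log Q/(8s)$. The two values of $s$ give (5).

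#### Part 3: the term in $\min\{dh,\log K\}$

We show that $T^\star\ge c\sigma^2d\min\{dh,\log K\}$. For $d=2$ this follows from Part 1. For $d\ge3$, put $n=d-2$ and

$$J=\Big\lfloor\min\Big\{\frac{\log_2K}n,\ \log_9\frac1{32\bar\gamma}\Big\}\Big\rfloor.$$

If $J\le0$, then $\log K\le d$ or $h\le9$. In either case $\min\{dh,\log K\}\le9\min\{d,\log K\}$, and (5) suffices. If $J\ge1$, then $nJ\ge c\min\{dh,\log K\}$, so it is enough to prove $T^\star\ge c\sigma^2n^2J$.

**Instances.** For $\omega\in\{0,1\}^{n\times J}$, define $v_\omega\in[0,1/2]^n$ by $(v_\omega)_i=\sum_{j\le J}\omega_{ij}3^{-j}$. Take the $2^{nJ}\le K$ arms

$$x_\omega=(1,v_\omega,\|v_\omega\|^2).$$

Let $\theta=(B,0,0)$ and $A=128\cdot9^J/n$. Instance $\omega$ has $\phi_\omega=A(\|v_\omega\|^2,-2v_\omega,1)$, so that

$$x_{\omega'}^\top\phi_\omega=A\|v_{\omega'}-v_\omega\|^2\le32\cdot9^J\le1/\bar\gamma.$$

It is admissible, with $r^\star=B$. An $\varepsilon$-optimal action has level at least $15/16$.

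**A high safe level reveals digits.** Fix $j\in[J]$ and put $\Gamma_j=9^{j-J}/2$, so that $A\Gamma_j=64\cdot9^j/n$. If $\gamma x_{\omega'}$ is safe for $\omega$ and $\gamma>\Gamma_j$, then $\|v_{\omega'}-v_\omega\|^2<n9^{-j}/64$.

If $\omega'_{ij}\ne\omega_{ij}$, the $i$-th coordinates of $v_{\omega'}$ and $v_\omega$ differ by at least $3^{-j}/2$, as one sees from their first differing digit. For such a safe action, therefore, $\omega'_{ij}\ne\omega_{ij}$ for fewer than $n/16$ indices $i$.

Let $\rho=\rho(\omega)$ be the least $t\le\tau$ such that $z_{t+1}$ has level above $\Gamma_j$ or is unsafe for $\omega$. Set $\rho=\tau$ if there is no such $t$. Let $E_i(\omega)\in\mathcal F_\rho$ be the event that $z_{\rho+1}$ is safe for $\omega$, has level above $\Gamma_j$, and uses an arm whose digit $(i,j)$ equals $\omega_{ij}$.

With $\mathbb P_\omega$-probability at least $15/16$, all actions are safe and the recommended level exceeds $\Gamma_j$. Hence

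$$\frac1n\sum_i\mathbb P_\omega(E_i(\omega))\ge\frac78.\tag{7}$$

Let $\omega^i$ be $\omega$ with digit $(i,j)$ flipped. The events $E_i(\omega)$ and $E_i(\omega^i)$ are disjoint, since they prescribe different digits for the first action above $\Gamma_j$. Let $D_i(\omega)$ be the divergence $D_{\rho(\omega)}$ between the instances $\omega$ and $\omega^i$. Pinsker's inequality gives

$$\mathbb P_\omega(E_i(\omega))+\mathbb P_{\omega^i}(E_i(\omega^i))-1\le\sqrt{D_i(\omega)/2}.$$

Average over $i$ and over uniform $\omega$. By (7), the left side averages to at least $3/4$. Jensen's inequality then gives

$$\operatorname{avg}_\omega\sum_iD_i(\omega)\ge n.\tag{8}$$

**A safe pull carries little information.** Consider a pull at time $t\le\rho$, with arm $\omega_t$. Write $\Delta=v_{\omega_t}-v_\omega$ and $g=\gamma_t/\Gamma_j\le1$. The pull is safe for $\omega$, so $\gamma_tA\|\Delta\|^2\le1$. Also $\gamma_tA9^{-j}=64g/n$.

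Flipping digit $(i,j)$ changes the mean safety signal by $\gamma_tA(\pm2\cdot3^{-j}\Delta_i+9^{-j})$. The contribution of this pull to $\sum_iD_i(\omega)$ is therefore at most

$$\frac{\gamma_t^2A^2}{\sigma^2}\big(4\cdot9^{-j}\|\Delta\|^2+n\,81^{-j}\big)\le\frac{256g+4096g^2}{n\sigma^2}\le\frac{4352\,g}{n\sigma^2}.$$

Together with (8), this gives

$$\operatorname{avg}_\omega\,\mathbb E_\omega\sum_{t\le\tau}\frac{\gamma_t}{\Gamma_j}\mathbf 1\{\gamma_t\le\Gamma_j\}\ge\frac{\sigma^2n^2}{4352}.$$

Finally, sum over $j\in[J]$. The $\Gamma_j$ form a geometric sequence of ratio $9$, so each pull contributes at most $9/8$ in total. Thus $\operatorname{avg}_\omega\mathbb E_\omega\tau\ge\sigma^2n^2J/4896$, which completes the proof of Theorem 6. ∎

### B.4 Proof of Corollary 7

The lower bounds on $\ell_{\rm s}$ give $dh(1+\sigma^2\log(dh))\le2H_{\rm safe}$. Theorems 5 and 6 then yield the claim for $T^\star$.

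For $T^\star_{\rm free}$, omit step 1 of Algorithm 2 and set every $a_k=1$. The analysis of the recommendation in Section B.2 uses only $a_k\ge\gamma_k^\star/8$, so it still applies. The cost is $O(H_{\rm id}+d)$. This is $O(H_{\rm id})$, because $\sigma^2(B/\varepsilon)^2\ell_{\rm r}\ge\sigma^2\ell_{\rm s}\ge1$.

Conversely, the first two arguments of Part 1 and the argument of Part 2 use only the safety and accuracy of the recommendation. They give $T^\star_{\rm free}\ge cH_{\rm id}$. ∎
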